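\documentclass[twoside,11pt]{article}

\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{The Sample Complexity of Dictionary Learning\\ from One Random Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary is fitted to a finite set of signals and then used on new ones. How much
larger can its error be on the new signals? For $m$ samples, $p$ dictionary elements in
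dimension $n$, and coefficients of $l_1$ norm at most $\lambda$, Vainsencher, Mannor and
Bruckstein bounded the increase by $O(\sqrt{np\log(m\lambda)/m})$. They also obtained a
version for $k$ sparse coefficients and fast rates of order $1/m$. Their proof, like
later ones, passes through covering numbers.

We give a short self-contained proof that uses no cover and no union bound. If some
dictionary overfits the sample, then a random dictionary also overfits it with
probability at least the ratio of the volumes of two balls. But a dictionary chosen
independently of the sample rarely overfits. Comparing the two probabilities gives one
inequality that contains the slow and the fast rates, for both constraints on the
coefficients, with smaller constants.
\end{abstract}

\section{Introduction}

A sparse representation approximates a signal $y\in\R^n$ by a combination
$Da=\sum_{i=1}^p a_id_i$ of the columns of a dictionary $D\in\R^{n\times p}$. When the
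coefficients must lie in a set $A$, the Euclidean error of the best approximation is
\[
h_{A,D}(y)=\min_{a\in A}\norm{Da-y}.
\]
The two usual choices of $A$ are
\[
R_\lambda=\{a:\norm{a}_1\le\lambda\}\qquad\mbox{and}\qquad H_k=\{a:\norm{a}_0\le k\},
\]
where $\lambda>0$, $1\le k\le p$, and $\norm{a}_0$ counts the nonzero entries of $a$.

In dictionary learning, $D$ is chosen after seeing $m$ independent signals from an
unknown distribution $\nu$ on the unit sphere $\Sn$. We write $Ef$ for the mean of a
function $f$ under $\nu$ and $E_mf$ for its average over the sample. To cover every
learning algorithm, a bound on $Eh_{A,D}$ in terms of $E_mh_{A,D}$ has to hold for all
dictionaries at once.

The main result of \citet{vmb}, henceforth VMB, is such a bound. Their Theorem~4 (we
use the numbering of the arXiv version) says that with probability at least $1-e^{-x}$,
every $D$ with unit length columns satisfies
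\begin{equation}\label{eq:vmb}
Eh_{A,D}\le E_mh_{A,D}+\sqrt{\frac{np\ln(4\sqrt m\,\lambda)}{2m}}
+\sqrt{\frac{x}{2m}}+\sqrt{\frac4m}
\end{equation}
for $A=R_\lambda$. Here $4\sqrt m\,\lambda\ge1$, so that the first root is real. Their
Theorem~7 is the same bound for $A=H_k$ and nearly orthogonal dictionaries, and their
Theorems~5 and~8 are the corresponding fast rates. Our goal is to obtain all of these
from one elementary argument.

\subsection{Background and related work}

\citet{maurer} gave dimension free generalization bounds for a family of coding schemes
that includes dictionary learning, and remarked on a covering argument in finite
dimension. The proofs known to us of bounds like \eqref{eq:vmb}, including those of VMB
and \citet{gribonval}, consist of the following steps.
\begin{itemize}
\item Continuity: the error is a Lipschitz function of the dictionary.
\item Covering: the set of dictionaries has a small finite cover, and hence so does the
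class of error functions. This is usually quoted \citep{cucker}. Its proof takes a
maximal separated set, shows that it is a cover, and counts its points by packing
disjoint balls.
\item Concentration: any one member of the cover is unlikely to overfit.
\item Union bound: it is then unlikely that some member overfits, and every dictionary
is close to a member.
\end{itemize}
For fast rates VMB add an argument based on entropy integrals and the localized
Rademacher complexities of \citet{bbm}. Localization is known to be avoidable:
\citet{liu} repeat the steps above with Bernstein's inequality in place of Hoeffding's.
Covering numbers are still the tool in recent extensions \citep{mallery}.

We keep continuity and concentration, and replace the other two steps by a single
application of Fubini's theorem. The idea of measuring a set of parameters instead of
counting it is not new. It underlies PAC-Bayesian bounds
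\citep{shawe,mcallester,alquier}, the analysis of universal portfolios by \citet{blum},
and fractional covering numbers \citep{artstein}. The closest argument we know is that of
\citet[Theorem~3.6]{kozhasov}, who bound the maximum of a random Lipschitz function on a
product of spheres through the volume of a ball around the maximizer. Our random
dictionary also plays a role like that of the second sample in the symmetrization of
\citet{vc}. Our contribution is a form of this idea that yields the bounds of VMB
directly and all together. No result from these works is used in the proofs.

\section{Results}\label{sec:res}

Let $\norm{D}_{ME}=\max_i\norm{d_i}$, and let
$B_r=\{D\in\R^{n\times p}:\norm{D}_{ME}\le r\}$. Thus $B_1$ contains every dictionary
with unit length columns. From here on $A$ is any closed set with
$0\in A\subset R_\lambda$, and we abbreviate $h_{A,D}$ to $h_D$.

\textbf{One inequality for both rates.} The following theorem is proved in
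Section~\ref{sec:proof}, together with its two corollaries.

\begin{theorem}\label{thm:main}
Let $\e,x>0$ and put
\[
\Delta=\frac{np\ln(1+\lambda/\e)+x}{m}.
\]
With probability at least $1-e^{-x}$, every $D\in B_1$ satisfies
\begin{equation}\label{eq:main}
Eh_D\le E_mh_D+\sqrt{2\Delta\min\left\{\tfrac14,\,Eh_D+\e\right\}}+2\e .
\end{equation}
\end{theorem}

\textbf{Generalization bounds for $l_1$ constraints.} The first entry of the minimum
gives the main result of VMB, in a slightly stronger form.

\begin{corollary}\label{cor:slow}
Let $x>0$. With probability at least $1-e^{-x}$, every $D\in B_1$ satisfies
\[
Eh_D\le E_mh_D+\sqrt{\frac{np\ln(1+\sqrt m\,\lambda)+x}{2m}}+\sqrt{\frac4m},
\]
and also \eqref{eq:vmb} if $4\sqrt m\,\lambda\ge1$.
\end{corollary}

\textbf{Fast rates.} The second entry of the minimum gives the following.

\begin{corollary}\label{cor:fast}
On the event of Theorem~\ref{thm:main}, every $D\in B_1$ and every $K>1$ satisfy
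\[
Eh_D\le\frac{K}{K-1}E_mh_D+\max\{K,2\}\,\Delta+5\e .
\]
\end{corollary}

With $\e=1/m$ and $K=2$, for example,
\[
Eh_D\le 2E_mh_D+\frac{2np\ln(1+m\lambda)+2x+5}{m}.
\]
Appendix~A converts Corollary~\ref{cor:fast} to the form used by VMB, where the leading
constant is $6K\cdot480^2$, and corrects a misprint in their statement.

\textbf{Generalization bounds for $k$ sparse representation.} Here VMB require the
dictionary to be nearly orthogonal, in the following sense.

\begin{definition}[Babel function, \citealt{tropp}]
$\mu_{k-1}(D)$ is the maximum of $\sum_{j\in\Lambda\setminus\{i\}}|\langle
d_i,d_j\rangle|$ over all sets $\Lambda$ of $k$ column indices and all $i\in\Lambda$.
\end{definition}

Since $A$ is arbitrary in Theorem~\ref{thm:main}, this case needs no further continuity
estimate or probabilistic argument. It needs only the next identity, proved in
Section~\ref{sec:babel}.

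\begin{proposition}\label{prop:babel}
Let $D$ have unit length columns and $\mu_{k-1}(D)\le\delta<1$. If
$\lambda\ge\sqrt{k/(1-\delta)}$, then $h_{H_k,D}=h_{H_k\cap R_\lambda,D}$ on $\Sn$.
\end{proposition}

Taking $A=H_k\cap R_\lambda$, we see that Theorem~\ref{thm:main} and both corollaries
hold for $h_{H_k,D}$, simultaneously over all such $D$. The choice
$\lambda=k/(1-\delta)$ gives the bounds of VMB; in particular \eqref{eq:vmb} becomes
their Theorem~7.

\section{Generalization from one random dictionary}\label{sec:proof}

We first record the two standard facts that we need, with their proofs, and then prove
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lip}
For all $D,U\in\R^{n\times p}$ we have $0\le h_D\le1$ and
$|h_D-h_U|\le\lambda\norm{D-U}_{ME}$ on $\Sn$.
\end{lemma}

\begin{proof}
The first claim holds because $0\in A$. For each $a\in A$, the numbers $\norm{Da-y}$ and
$\norm{Ua-y}$ differ by at most $\sum_i|a_i|\norm{d_i-u_i}\le\lambda\norm{D-U}_{ME}$.
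So do their minima over $A$.
\end{proof}

The second fact joins the inequality of \citet{hoeffding} to the Chernoff bound for the
lower tail. The textbook proof of the former \citep{blm} gives both.

\begin{lemma}\label{lem:tail}
Let $f$ be a fixed measurable function with values in $[0,1]$, let
$v=\min\{\frac14,Ef\}$, and let $\Delta>0$. Then
$P\big(Ef-E_mf>\sqrt{2\Delta v}\big)\le e^{-m\Delta}$.
\end{lemma}

\begin{proof}
The event is empty if $v=0$, so assume $v>0$. Let $\psi(s)=\ln Ee^{-sf}$ for $s\ge0$.
Under the probability measure $e^{-sf-\psi(s)}d\nu$, the function $f$ has mean
$q=-\psi'(s)$ and variance $\psi''(s)\ge0$. Hence $q\le-\psi'(0)=Ef$, and $f^2\le f$
gives $\psi''(s)\le q-q^2\le v$. Thus $\psi(s)\le-sEf+vs^2/2$, and by Markov's
inequality
\[
P(Ef-E_mf>t)\le e^{m(\psi(s)+sEf-st)}\le e^{m(vs^2/2-st)}.
\]
Take $t=\sqrt{2\Delta v}$ and $s=t/v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
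Let $r=\e/\lambda$, and draw a dictionary $U$ uniformly from $B_{1+r}$, independently of
the sample. Let $F$ be the event that \eqref{eq:main} fails for some $D\in B_1$, and let
$G$ be the event
\[
Eh_U-E_mh_U>\sqrt{2\Delta\min\left\{\tfrac14,Eh_U\right\}}.
\]
Both are open sets, since $h_D(y)$ is continuous in $(D,y)$.

Fix a sample in $F$ and a dictionary $D\in B_1$ violating \eqref{eq:main}. If
$U\in D+B_r$, then $|h_U-h_D|\le\e$ by Lemma~\ref{lem:lip}, so
\begin{align*}
Eh_U-E_mh_U&\ge Eh_D-E_mh_D-2\e\\
&>\sqrt{2\Delta\min\left\{\tfrac14,Eh_D+\e\right\}}
\ge\sqrt{2\Delta\min\left\{\tfrac14,Eh_U\right\}},
\end{align*}
and $G$ occurs. The ball $D+B_r$ lies in $B_{1+r}$, and by scaling it occupies the
fraction $(r/(1+r))^{np}=(1+\lambda/\e)^{-np}$ of its volume. So $G$ has at least this
probability given any sample in $F$. Given $U$, on the other hand, $G$ has probability
at most $e^{-m\Delta}$ by Lemma~\ref{lem:tail}. Therefore
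\[
(1+\lambda/\e)^{-np}\,P(F)\le P(G)\le e^{-m\Delta}=(1+\lambda/\e)^{-np}\,e^{-x}.\qedhere
\]
\end{proof}

The corollaries follow by choosing parameters. For small $\lambda$ we use
Lemma~\ref{lem:lip} with $U=0$, for which $h_U=1$. It shows that every $D\in B_1$ has
\begin{equation}\label{eq:trivial}
1-\lambda\le h_D\le1,\qquad\mbox{and hence}\qquad Eh_D-E_mh_D\le\lambda .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Take $\e=1/\sqrt m$ and bound the minimum by $1/4$. This gives the first claim. If
$\sqrt m\,\lambda\ge1$, then \eqref{eq:vmb} follows from
$1+\sqrt m\,\lambda\le4\sqrt m\,\lambda$ and subadditivity of the square root. Otherwise
it follows from \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Since $\sqrt{2\Delta z}\le z/K+K\Delta/2$ for $z\ge0$, inequality \eqref{eq:main} gives
\[
(1-1/K)\,Eh_D\le E_mh_D+K\Delta/2+(2+1/K)\,\e .
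\]
For $K\ge2$, multiply by $K/(K-1)\le2$. For $K<2$, the claim is weaker than the one for
$K=2$.
\end{proof}

\section{On the Babel function}\label{sec:babel}

It remains to show that a small Babel function keeps the optimal coefficients small. The
estimate below is the usual diagonal dominance bound for a Gram matrix \citep{tropp}.
Its use to get coefficients of $l_1$ norm of order $\sqrt{k/(1-\delta)}$ follows
\citet{gribonval}.

\begin{proof}[Proof of Proposition~\ref{prop:babel}]
Let $a\in H_k$ be optimal for $y\in\Sn$, and let $\Lambda$ be a set of $k$ indices
containing its support. Then $Da$ is the orthogonal projection of $y$ onto the span of
$\{d_i:i\in\Lambda\}$. Using $|a_ia_j|\le(a_i^2+a_j^2)/2$ and then the Cauchy--Schwarz
inequality,
\[
1\ge\norm{Da}^2
\ge\sum_{i\in\Lambda}a_i^2\Big(1-\sum_{j\in\Lambda\setminus\{i\}}|\langle d_i,d_j\rangle|\Big)
\ge(1-\delta)\norm{a}_2^2\ge\frac{1-\delta}{k}\norm{a}_1^2 .
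\]
Thus $a\in R_\lambda$.
\end{proof}

\section{Conclusions}

The generalization bounds of VMB follow from a Lipschitz estimate, a tail bound for one
function, and the scaling of volume. The rates themselves are not new. What is saved is
the construction and counting of a cover, the union bound, the separate argument for
fast rates, and the separate continuity analysis for $k$ sparse representation. Because
no balls have to be disjoint, the radius is not halved: uniformity over dictionaries
costs a factor $(1+\lambda/\e)^{np}$, where the packing argument gives
$(1+2\lambda/\e)^{np}$ (Appendix~B).

We have not revisited the complementary results of VMB on the Babel function of random
dictionaries and on kernels, or the dimension free bounds they derive from
\citet{maurer}. Our argument depends on finite dimensional volume. It would be
interesting to know whether another distribution for the random dictionary gives
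dimension free bounds as easily.

\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{alquier}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds.
\emph{Foundations and Trends in Machine Learning}, 17(2):174--303, 2024.

\bibitem[Artstein-Avidan and Slomka(2013)]{artstein}
S.~Artstein-Avidan and B.~A. Slomka. On weighted covering numbers and the Levi--Hadwiger
conjecture. arXiv:1310.7892, 2013.

\bibitem[Bartlett et~al.(2005)]{bbm}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Blum and Kalai(1999)]{blum}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Cucker and Smale(2002)]{cucker}
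F.~Cucker and S.~Smale. On the mathematical foundations of learning.
\emph{Bulletin of the American Mathematical Society}, 39(1):1--49, 2002.

\bibitem[Gribonval et~al.(2015)]{gribonval}
R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert. Sample complexity
of dictionary learning and other matrix factorizations.
\emph{IEEE Transactions on Information Theory}, 61(6), 2015. arXiv:1312.3790.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kozhasov and Tonelli-Cueto(2022)]{kozhasov}
K.~Kozhasov and J.~Tonelli-Cueto. Probabilistic bounds on best rank-one approximation
ratio. arXiv:2201.02191, 2022.

\bibitem[Liu et~al.(2016)]{liu}
T.~Liu, D.~Tao, and D.~Xu. Dimensionality-dependent generalization bounds for
$k$-dimensional coding schemes. arXiv:1601.00238, 2016.

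\bibitem[Mallery et~al.(2026)]{mallery}
B.~Mallery, S.~Aeron, and J.~Murphy. Sparse dictionary learning for measure-valued data
via linearized optimal transport: efficient algorithms and sample complexity.
arXiv:2610.12924, 2026.

\bibitem[Maurer and Pontil(2010)]{maurer}
A.~Maurer and M.~Pontil. $K$-dimensional coding schemes in Hilbert spaces.
\emph{IEEE Transactions on Information Theory}, 56(11), 2010. arXiv:1002.0832.

\bibitem[McAllester(1999)]{mcallester}
D.~A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37:355--363, 1999.

\bibitem[Shawe-Taylor and Williamson(1997)]{shawe}
J.~Shawe-Taylor and R.~C. Williamson. A PAC analysis of a Bayesian estimator.
In \emph{Proceedings of COLT}, 1997.

\bibitem[Tropp(2004)]{tropp}
J.~A. Tropp. Greed is good: algorithmic results for sparse approximation.
\emph{IEEE Transactions on Information Theory}, 50(10):2231--2242, 2004.

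\bibitem[Vainsencher et~al.(2010)]{vmb}
D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein. The sample complexity of dictionary
learning. arXiv:1011.5395, 2010. Revised version in
\emph{Journal of Machine Learning Research}, 12:3259--3281, 2011.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies
of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix

\section*{Appendix A: the fast rates in their original form}

This appendix matches Corollary~\ref{cor:fast} to Theorems~5 and~8 of VMB. Those are
stated in terms of $K>1$, $\alpha>0$ and
\[
M=\frac1m\max\left\{8\alpha\lambda^2,\ 480^2(np+1)\ln\frac m\alpha,\ 20+22\ln m\right\},
\]
with $\lambda=k/(1-\delta)$ in the $k$ sparse case.

\begin{corollary}\label{cor:original}
Let $K>1$ and $\alpha,x>0$. With probability at least $1-e^{-x}$, every $D\in B_1$
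satisfies
\[
Eh_D\le\frac{K}{K-1}E_mh_D+6KM+\frac{\max\{K,2\}\,x}{m}.
\]
\end{corollary}

\begin{proof}
If $K\lambda\le1$, the first term on the right is at least $1$ by \eqref{eq:trivial}. So
let $K\lambda>1$. If $\alpha>m/2$, then $6KM\ge24K\lambda^2>\lambda$, and
\eqref{eq:trivial} again suffices. If $\alpha\le m/2$, apply Corollary~\ref{cor:fast}
with $\e=\alpha\lambda/m$. Then $\ln(1+m/\alpha)\le2\ln(m/\alpha)$ gives
$\Delta\le M+x/m$, and $5\e\le5K\alpha\lambda^2/m\le KM$.
\end{proof}

The arXiv version of VMB prints the last term as $(11x+5K)/m$. This appears to be a
misprint for $(11+5K)x/m$, the term in Theorem~3.3 of \citet{bbm}, which they apply.
Corollary~\ref{cor:original} implies the corrected statement for all $K$, and the
printed one for $K\le11$.

The printed statement does not hold for all $K$. Take $n=2$, $p=\lambda=\alpha=1$,
$D=e_1$ and $\nu$ uniform on $\{e_1,e_2\}$, so that $h_D$ is $0$ or $1$ with equal
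probability. (The same function arises from $H_1$.) Let $K=1000$, $x=m/10^4$ and
$q=0.498$, and let $m\to\infty$ through multiples of $500$. When $E_mh_D=q$, the printed
right hand side tends to $1000q/999+0.0011<1/2=Eh_D$. By Stirling's formula, the event
$E_mh_D=q$ has probability $e^{-(c+o(1))m}$, where
\[
c=q\ln(2q)+(1-q)\ln(2-2q)\le(1-2q)^2=1.6\cdot10^{-5}.
\]
For large $m$ this probability exceeds $e^{-x}$.

\section*{Appendix B: covering numbers}

VMB reach their generalization bounds through a covering number bound of
$(4\lambda/\e)^{np}$ in the supremum norm (their Theorem~1 and Corollary~2), which is
meaningful for $0<\e\le4\lambda$. Nothing above uses it. For completeness we recover it
by the classical packing argument, for which we claim no novelty.

Consider any nonempty subclass of $\{h_D:D\in B_1\}$; by Proposition~\ref{prop:babel}
this includes the $k$ sparse class. Suppose that its members $h_{D_1},\dots,h_{D_N}$ are
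pairwise more than $\e$ apart, and let $r=\e/(2\lambda)$. By Lemma~\ref{lem:lip} the
balls $D_j+B_r\subset B_{1+r}$ are disjoint, so comparing volumes gives
$N\le(1+2\lambda/\e)^{np}$. Such a family with $N$ maximal is an $\e$ cover. For
$\e\le2\lambda$ its size is at most $(4\lambda/\e)^{np}$, and for larger $\e$ a single
function is a cover by \eqref{eq:trivial}.

\end{document}
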